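\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tO}{\widetilde O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\chr}[1]{`#1'}
\newcommand{\lab}[1]{\langle #1\rangle}

\title{A Short Proof of Constant-Round String Matching with Repetition Wildcards in the Massively Parallel Computation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajiaghayi, Saleh, Seddighin, and Sun gave a randomized algorithm that matches a pattern with \chr{+} wildcards against a text in a constant number of MPC rounds, with near-linear total time and memory. Their proof relies on the sparse wildcard matching algorithm of Cole and Hariharan. We give a short proof that assumes only sorting, prefix sums, and the textbook FFT. It holds for inputs of size $O(n)$ whose letters fit in a machine word, and for local memory $\tO(n^{1-x})$ with any fixed $0<x<1$. The original argument assumes $x\le 1/2$.
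\begin{itemize}
\item \textbf{\chr{?} wildcard}: We recall, with proofs, the standard arguments that give convolution and matching with don't cares deterministically in constant rounds.
\item \textbf{\chr{+} wildcard}: We store the text in a Bloom filter whose hash function commutes with shifts. One convolution then tests all alignments. It keeps every match and rejects each non-match with probability at least $1/2$, so $O(\log n)$ parallel trials give the right answer with high probability. A variant never answers incorrectly, and reports failure with polynomially small probability.
\end{itemize}
\end{abstract}

\section{Introduction}
In string matching with wildcards, we search a text $T$ for a pattern $P$ in which some characters have a special meaning. The wildcard \chr{?} stands for any one letter, and the wildcard \chr{+} lets the preceding letter repeat. The first kind has been handled by convolution since the work of Fischer and Paterson~\cite{FP74}. The second is harder, because the distance in $T$ between the images of two pattern letters is no longer fixed. Backurs and Indyk~\cite{BI16} solved it sequentially in near-linear time by a reduction to \emph{subset matching}, a problem with a long line of work of its own~\cite{CH97,Ind98,CHI99,CH02}.

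Hajiaghayi, Saleh, Seddighin, and Sun~\cite{HSSS} studied these problems in the massively parallel computation (MPC) model~\cite{KSV10}. They gave constant-round algorithms for the FFT and for \chr{?}, and built on both to obtain a constant-round algorithm for \chr{+}~\cite[Theorem~5.5]{HSSS}. That theorem is our subject. Their results on \chr{*} and on matching without wildcards are independent of it, and we do not revisit them. The latter has since been made deterministic and fully scalable~\cite{GK25,CGKP26}.

\vspace{0.2cm}
\noindent\textbf{The MPC model:}
Fix a constant $0<x<1$. An input of $O(n)$ words, each of $O(\log n)$ bits, is spread over $\tO(n^x)$ machines with $\tO(n^{1-x})$ words of memory apiece. A round consists of local computation followed by an exchange of messages, in which no machine sends or receives more than it can store. We call an algorithm in this model \emph{efficient} if it takes $O(1)$ rounds and $\tO(n)$ total time and memory. Efficiency is preserved when we run $O(1)$ algorithms in sequence, or polylogarithmically many side by side.

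\subsection{Our Results and Techniques}
Throughout, $T$ has length $n$, $P$ has length $O(n)$, and letters are integers of $O(\log n)$ bits. We prove the following.

\vspace{0.2cm}
\noindent\textbf{Theorem~\ref{thm:plus}} (restated). \textit{For all constants $0<x<1$ and $\gamma>0$, a randomized MPC algorithm solves string matching with \chr{+} in $O(1)$ rounds and $\tO(n)$ total time and memory. It always reports every occurrence, and with probability at least $1-n^{-\gamma}$ it reports nothing else.}
\vspace{0.2cm}

The proof in~\cite{HSSS} also gives a high-probability guarantee, and its FFT requires $x\le1/2$. It first reduces the problem to subset matching by run-length encoding. It then forms a separate sparse wildcard instance for every symbol, invokes Cole and Hariharan~\cite{CH02} to turn each sparse instance into logarithmically many short dense ones, and solves those with the algorithm for \chr{?}.

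We keep the run-length reduction of~\cite{BI16,HSSS} and replace all the later steps by one union bound. Subset matching asks for the shifts $s$ with $B+s\subseteq A$, where $A$ and $B$ are sets of (position, label) pairs. We hash these pairs into a cyclic table with at least $2|A|$ cells by
\[
h(\text{position},\text{label})=\text{position}+\text{a random offset depending on the label},
\]
and then forget the labels. If $B+s\subseteq A$, then $h(B)+s\subseteq h(A)$. If a point of $B+s$ is missing from $A$, it falls in an empty cell with probability at least $1/2$. One convolution of two $0/1$ vectors performs this test for all $s$.

The ingredients are old, and we claim no new sequential bound. The table is a Bloom filter~\cite{Blo70}. Random offsets for the symbols appear in Cole and Hariharan~\cite{CH97} (see also~\cite{CHI99}), where they make the sets small before a second stage tells the symbols apart. Indyk~\cite{Ind98} gave Monte Carlo reductions from several matching problems to convolution. Closest to our argument is the method of Cardoze and Schulman~\cite{CS98} for point set matching, which applies an additive hash and then an FFT; see Fischer~\cite{Fis23} for its history. Our simplification is that the positions here already lie in a range of size $O(n)$, so only the labels need hashing. Hashing them bit by bit works modulo a power of two. We therefore need no primes, no list of candidate shifts, no second stage, and no separate instances to balance across machines.

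For completeness, we also prove the FFT and \chr{?} results of~\cite{HSSS}, by known arguments. Appendix~\ref{app:zero} removes the possibility of a wrong answer and is not used in the proof of Theorem~\ref{thm:plus}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l||c|c|l|}
\hline
Problem & Statement & Rounds & Total runtime & Guarantee\\ \hline
FFT, convolution & Theorem~\ref{thm:fft} & $O(1)$ & $\tO(n)$ & deterministic\\ \hline
\chr{?} wildcard & Corollary~\ref{cor:q} & $O(1)$ & $\tO(n)$ & deterministic\\ \hline
\chr{+} wildcard & Theorem~\ref{thm:plus} & $O(1)$ & $\tO(n)$ & one-sided error $\le n^{-\gamma}$\\ \hline
\chr{+} wildcard & Theorem~\ref{thm:zero} & $O(1)$ & $\tO(n)$ & no error, failure $\le n^{-\gamma}$\\ \hline
\end{tabular}
\caption{The results, for fixed $0<x<1$ and $\gamma>0$.}
\end{table}

\section{Preliminaries}
Indices start at $0$, and $[n]=\{0,\dots,n-1\}$. The alphabet $\Sigma$ consists of $O(\log n)$-bit integers. In a pattern, \chr{?} matches any single letter. Every \chr{+} directly follows a letter $c$, and $c+$ matches one or more copies of $c$.

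\begin{problem}\label{prob:match}
\emph{String matching with wildcard $\phi$:} The input is $T\in\Sigma^n$ and $P\in(\Sigma\cup\{\phi\})^m$, where $1\le m=O(n)$. Report every $u\in[n]$ at which $P$ \emph{occurs}, meaning that $P$ matches some substring of $T$ that starts at $u$.
\end{problem}

We use the usual MPC primitives.

\begin{fact}[\cite{Goo99,GSZ11}]\label{fact:prim}
For every fixed $0<x<1$, the following operations on an array of $O(n)$ words have efficient deterministic algorithms: (a) sorting; (b) computing all prefix sums; (c) serving $O(n)$ requests to read an entry, or $O(n)$ requests to add a number to an entry, even if many requests address the same entry.
\end{fact}

Part (c) follows from (a) and (b). Sort the requests by address, let only the first and last request of each group contact the entry, and use prefix sums to spread the value or to total the additions.

\section{Character Replacement Wildcard \chr{?}}
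For vectors $U,V$ indexed by $\Z_N$, define their \emph{correlation} by
\[
(U\star V)_s=\sum_{z\in\Z_N}U_{z+s}V_z .
\]
This is the cyclic convolution of $U$ with the reversal of $V$.

\begin{theorem}\label{thm:fft}
Fix $0<x<1$, and let $N=O(n)$ be a power of two. The Discrete Fourier Transform of length $N$ takes $O(1)$ MPC rounds and $O(N\log N)$ arithmetic operations. If $U,V$ have integer entries of $O(\log n)$ bits, an efficient deterministic algorithm computes $U\star V$ exactly.
\end{theorem}

The proof runs the stages of the ordinary FFT in a constant number of batches; see Appendix~\ref{app:fft}. The sum-of-squares test of Clifford and Clifford~\cite{CC07} now handles \chr{?}.

\begin{corollary}\label{cor:q}
For every fixed $0<x<1$, string matching with \chr{?} has an efficient deterministic algorithm.
\end{corollary}
\begin{proof}
The pattern occurs at $u\le n-m$ exactly when $\sum_{j:\,P_j\ne{?}}(T_{u+j}-P_j)^2=0$. Expanding the square expresses these sums by three correlations of vectors padded with zeros.
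\end{proof}

\section{Character Repetition Wildcard \chr{+}}
Subsection~\ref{ss:red} restates the problem as subset matching, and Subsection~\ref{ss:hash} solves it.

\subsection{Relation to subset matching}\label{ss:red}
A \emph{point} is a pair $(i,\sigma)$, where $i$ is an integer position and $\sigma\in\{0,1\}^w$ is a \emph{label} of $w=O(\log n)$ bits. Shifts act on the position: $(i,\sigma)+s=(i+s,\sigma)$.

\begin{problem}\label{prob:subset}
\emph{Subset matching:} The input is two sets $A,B\subseteq[n]\times\{0,1\}^w$ of $O(n)$ points. Report every $s\in[n]$ with $B+s\subseteq A$.
\end{problem}

\begin{definition}\label{def:blocks}
A \emph{block} of a string is a maximal run of equal letters. Write the blocks of $T$ as $c_0^{\ell_0}\cdots c_{r-1}^{\ell_{r-1}}$, and those of $P$, with its \chr{+} signs deleted, as $d_0^{k_0}\cdots d_{q-1}^{k_{q-1}}$. We use labels $\lab{c,k}$ and $\lab{c,k+}$, read as ``exactly $k$'' and ``at least $k$'' copies of $c$, and encoded in $w$ bits.
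\begin{itemize}
\item Block $j$ of $P$ \emph{demands} the label $\pi_j=\lab{d_j,k_j+}$ if $j=q-1$ or one of its letters is followed by \chr{+}. Otherwise it demands $\pi_j=\lab{d_j,k_j}$.
\item A run $c^\ell$ \emph{offers} the labels $\Lambda(c,\ell)=\{\lab{c,\ell}\}\cup\{\lab{c,k+}:1\le k\le\ell\}$.
\end{itemize}
Set $A=\{(i,\sigma):i\in[r],\ \sigma\in\Lambda(c_i,\ell_i)\}$ and $B=\{(j,\pi_j):1\le j<q\}$.
\end{definition}

Note that $|A|=n+r\le2n$. We leave block $0$ out of $B$ because an occurrence may begin in the middle of a text block.

\begin{observation}\label{obs:red}
Let position $u$ of $T$ lie in block $s$, and let $\lambda$ count the letters from $u$ to the end of that block, inclusive. Then $P$ occurs at $u$ if and only if $\pi_0\in\Lambda(c_s,\lambda)$ and $B+s\subseteq A$.
\end{observation}
\begin{proof}
The strings that match $P$ are those with blocks $d_0^{e_0}\cdots d_{q-1}^{e_{q-1}}$, where $e_j\ge k_j$, with equality required if block $j$ has no \chr{+}. The suffix of $T$ at $u$ has blocks $c_s^{\lambda}c_{s+1}^{\ell_{s+1}}\cdots c_{r-1}^{\ell_{r-1}}$. A string with $q$ blocks is a prefix of this suffix exactly when their first $q-1$ blocks coincide and its last block is a prefix of the next block of the suffix. So suitable exponents $e_j$ exist exactly when, for every $j\in[q]$, block $j$ of the suffix exists and offers $\pi_j$. For $j=0$ this is the first condition, and for $j\ge1$ it is the second.
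\end{proof}

For example, let $T=\textsf{mississippi}$ and $P=\textsf{s+ip}$. Then $B=\{(1,\lab{\textsf i,1}),(2,\lab{\textsf p,1+})\}$, and $B+s\subseteq A$ only for $s=4$, the second block \textsf{ss}. Both positions of this block meet the demand $\pi_0=\lab{\textsf s,1+}$, so $P$ occurs at $5$ and $6$.

\subsection{MPC algorithm for subset matching}\label{ss:hash}

\begin{lemma}\label{lem:subset}
For all constants $0<x<1$ and $\gamma>0$, Algorithm~\ref{alg:subset} is efficient. It reports every $s\in[n]$ with $B+s\subseteq A$, and with probability at least $1-n^{-\gamma}$ it reports no other shift.
\end{lemma}

\begin{algorithm}[h]
\KwData{point sets $A$ and $B$ as in Problem~\ref{prob:subset}.}
\KwResult{the shifts $s\in[n]$ with $B+s\subseteq A$, with high probability.}
$N\gets$ the least power of two that is at least $2\max(n,|A|)$\;
Run in parallel: \For{each of $\lceil(\gamma+1)\log_2n\rceil$ independent trials}{
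 draw $\rho_1,\dots,\rho_w\in\Z_N$ uniformly and independently\;
 let $h(i,\sigma)=(i+\rho_1\sigma_1+\dots+\rho_w\sigma_w)\bmod N$, where $\sigma_1,\dots,\sigma_w$ are the bits of $\sigma$\;
 let $U$ and $V$ be the indicator vectors of $\Z_N\setminus h(A)$ and of $h(B)$\;
 reject every $s\in[n]$ with $(U\star V)_s>0$\;
}
report the shifts that no trial rejected\;
\caption{\textsf{SubsetMatching}}
\label{alg:subset}
\end{algorithm}

\begin{proof}
Two distinct points $a,a'$ with positions in $[2n]$ satisfy
\begin{equation}\label{eq:coll}
\Pr[h(a)=h(a')]\le 1/N .
\end{equation}
Indeed, if their labels agree, their positions differ modulo $N\ge2n$, and they never collide. If their labels differ in bit $k$, then $h(a)-h(a')$ is $\pm\rho_k$ plus a quantity independent of $\rho_k$, so it is uniform in $\Z_N$.

Since $h(b)+s=h(b+s)$ in $\Z_N$, a trial rejects $s$ exactly when $h(b+s)\notin h(A)$ for some $b\in B$. This never happens if $B+s\subseteq A$. Otherwise, fix $b\in B$ with $b+s\notin A$. By~\eqref{eq:coll},
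\[
\Pr[h(b+s)\in h(A)]\le |A|/N\le 1/2 .
\]
Thus $s$ survives all the trials with probability at most $n^{-\gamma-1}$, and there are only $n$ shifts.

To run a trial, one machine draws the $\rho_k$ and the others read them. Each point adds $1$ to its cell in a table for $A$ or for $B$, and these counts determine $U$ and $V$. Both steps use Fact~\ref{fact:prim}(c). Theorem~\ref{thm:fft} gives $U\star V$, and each shift collects its $O(\log n)$ verdicts.
\end{proof}

\begin{theorem}\label{thm:plus}
For all constants $0<x<1$ and $\gamma>0$, a randomized MPC algorithm solves string matching with \chr{+} (Problem~\ref{prob:match}) in $O(1)$ rounds and $\tO(n)$ total time and memory. It always reports every occurrence, and with probability at least $1-n^{-\gamma}$ it reports nothing else.
\end{theorem}
\begin{proof}
We build $A$ and $B$ with $O(1)$ applications of Fact~\ref{fact:prim}. Each letter of $P$ records whether a \chr{+} follows it, and a prefix sum renumbers the letters with the signs deleted. In both strings, mark the first letter of every block. Prefix sums of the marks give each letter its block number. Each marked letter stores itself and its position in a table indexed by block number, and consecutive positions in this table give the block lengths. Each letter followed by \chr{+} adds $1$ to a counter for its block. This determines all the $\pi_j$, and hence $B$. If $q>r$, there is no occurrence and we stop. Otherwise all positions in $B$ lie in $[n]$.

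Each text position $u$ knows its block $s$ and obtains its $\lambda$ from the table. It emits the point $(s,\lab{c_s,\lambda+})$ and, if it is marked, also $(s,\lab{c_s,\lambda})$. This lists every point of $A$ exactly once.

Now run Algorithm~\ref{alg:subset}. Each text position reads $\pi_0$ and the verdict for its $s$, and applies Observation~\ref{obs:red}. The guarantee follows from Lemma~\ref{lem:subset}.
\end{proof}

\appendix

\section{FFT in $O(1)$ rounds}\label{app:fft}
The schedule below is the standard one for bulk-synchronous machines; see Valiant~\cite{Val90}.

\begin{proof}[Proof of Theorem~\ref{thm:fft}]
The iterative Cooley--Tukey algorithm~\cite[Section~30.3]{CLRS} permutes its input by bit reversal and then runs stages $t=0,\dots,\log_2N-1$. For each index $j$ whose bit $t$ is zero, stage $t$ performs
\[
(a_j,\ a_{j+2^t})\gets(a_j+\omega a_{j+2^t},\ a_j-\omega a_{j+2^t}),\qquad \omega=e^{-\pi\mathrm i\,(j\bmod 2^t)/2^t}.
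\]
Split the stages into batches of at most $\beta=\lceil(1-x)\log_2n\rceil$ consecutive ones. During a batch, two entries interact only if their indices agree on all bits outside the batch. The entries therefore fall into independent groups whose common size divides $2^\beta\le 2n^{1-x}$. Pack these groups onto $\lceil N/2^\beta\rceil=O(n^x)$ machines and run the batch locally. There are $\lceil(\log_2N)/\beta\rceil=O(1)$ batches, and each takes one round, as does the initial permutation.

To compute $U\star V$, transform $U$ and $(V_{-z})_z$, multiply pointwise, and apply the inverse transform, which has the same structure. Use fixed-point arithmetic with $p$ fractional bits. All exact intermediate values have magnitude $n^{O(1)}$. Each of the $O(\log n)$ stages multiplies the largest error by at most a constant, the pointwise product multiplies it by $n^{O(1)}$, and each of these steps adds an error of at most $n^{O(1)}2^{-p}$. The final error is thus $n^{O(1)}2^{-p}$. For a suitable $p=O(\log n)$ this is below $1/2$, and rounding gives the exact integers.
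\end{proof}

\section{Removing the error}\label{app:zero}
The same hash function also gives a zero-error algorithm. The idea of verifying matches at points that are alone in their cells comes from Cole and Hariharan~\cite{CH02}.

\begin{theorem}\label{thm:zero}
For all constants $0<x<1$ and $\gamma>0$, subset matching and string matching with \chr{+} have efficient randomized algorithms that either give the exact answer or report failure. Failure has probability at most $n^{-\gamma}$.
\end{theorem}
\begin{proof}
The reduction in Theorem~\ref{thm:plus} is deterministic, so it suffices to treat subset matching. Draw $R=\lceil\log_2(Nn^\gamma)\rceil$ independent functions $h_1,\dots,h_R$ as in Algorithm~\ref{alg:subset}. Call $a\in A$ \emph{alone} in trial $t$ if no other point of $A$ has the same value of $h_t$. By~\eqref{eq:coll}, this has probability at least $1/2$. So except with probability $|A|2^{-R}\le n^{-\gamma}$, every point is alone in some trial. The points check this by reading the counts of their cells, and we report failure if it does not hold.

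Otherwise, partition $A$ into $A_1,\dots,A_R$ according to the first trial in which each point is alone. Let $\nu(a)$ be the label of $a$, read as a binary integer. For $s\in[n]$, put
\[
F(s)=\sum_{t=1}^R\ \sum_{\substack{a\in A_t,\ b\in B\\ h_t(a)=h_t(b+s)}}\Big(1-\big(\nu(a)-\nu(b)\big)^2\Big).
\]
A term with $\nu(a)=\nu(b)$ equals $1$, and it has $a=b+s$, because distinct points with equal labels and positions in $[2n]$ never collide. Each point of $(B+s)\cap A$ gives exactly one such term. All other terms are at most $0$, so $F(s)\le|(B+s)\cap A|$. If $B+s\subseteq A$, there are no other terms, since $b+s$ is then a point of $A$ in the cell where $a$ is alone. Hence $F(s)=|B|$ if and only if $B+s\subseteq A$.

The summand equals $(1-\nu(a)^2)\cdot1+2\nu(a)\cdot\nu(b)-1\cdot\nu(b)^2$. So for each $t$, the inner sum is a sum of three correlations. The vectors involved hold, in each cell, the total of the corresponding factor over the points of $A_t$ or $B$ hashed there. Their entries have $O(\log n)$ bits, so Fact~\ref{fact:prim}(c) and Theorem~\ref{thm:fft} compute $F$ efficiently.
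\end{proof}

\end{document}
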